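# The Price of Partitioning in Federated RLHF: A Cube-Root Law for Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

In partitioned federated RLHF, each of $K$ agents perturbs one block of the policy parameters and reports a preference. We ask how much improvement over a pretrained policy such feedback can guarantee. For smooth value functions and noiseless preferences, the best protocol with polynomially many broadcasts secures a $\Theta(K^{-1/3})$ fraction of the gain of a *single* gradient step. A constant fraction requires $e^{\Omega(K)}$ broadcasts. More generally, we determine the optimal guarantee, up to constants, for every profile of block gradient norms. It is attained by an algorithm in which agents' proposals can veto one another. The existing algorithm Par-S²ZPO guarantees only $O(K^{-1/2})$, however long it runs. In contrast, when the blocks are large, a fixed partition admits a full $K$-fold speedup in reaching stationarity on every smooth value function.

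## 1 Introduction

Federated reinforcement learning from human feedback (RLHF) lets several devices fine-tune one policy from preferences. Wang, Zhang and Ying [1] make this inexpensive by splitting the $d$ parameters into $K$ blocks. Each agent compares the current policy with a copy perturbed in its own block and sends one bit. They prove that their algorithm, Par-S²ZPO, approaches a stationary policy.

Stationarity does not say how much better the result is than the pretrained policy $\theta_0$. For an $L$-smooth value function $V$, the standard benchmark is one gradient step, which gains at least $\|\nabla V(\theta_0)\|^2/(2L)$. A constant fraction of this gain is available from preferences without a partition. It is also available from a partition with numerical feedback. We ask:

> *How much of this gain survives when the feedback is both partitioned and preference-based?*

Each agent can learn which way is uphill in its block, but it cannot directly compare its slope with those of the others. Moves by unimportant agents may then remove the opportunity in the important blocks. Three ideas lead to the answer.

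- **Simultaneous ascent.** Moving all blocks at equal speed collects a share of order $\sqrt{k/K}$ of the gain available in the $k$-th steepest block.
- **Vetoes.** An agent moves only if its move also helps the pending proposal of every later agent. This collects a constant share from the steepest block without identifying it.
- **Hidden gates.** Some value functions appear increasing in every block, yet switch off their important blocks once too many others move. They show that the first two ideas cannot be improved.

### 1.1 Main Contributions

**A tight law for policy improvement.** Let $a_1\ge\dots\ge a_K$ be the norms of the block gradients at $\theta_0$. With polynomially many broadcasts, the optimal guaranteed improvement is of order
$$
\frac1L\Big(a_1^2+\sum_{k=1}^K\sqrt{k/K}\;a_k^2\Big).
$$
In the worst case this is of order $K^{-1/3}\|\nabla V(\theta_0)\|^2/L$. The bounds match without logarithmic factors. The impossibility result allows randomization, perturbations of any size, and unlimited local comparisons.

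**An optimal algorithm.** Our algorithm, Par-Veto, attains this guarantee in $O(d/K+K^2)$ one-bit iterations. Par-S²ZPO does not attain it for any choice of step sizes.

**Linear speedup without balanced gradients.** If $d\ge CK^3\ln(eK)$, two of the same subroutines reach expected Euclidean gradient norm $O(\sqrt{LHd/(KT)})$ in $T$ iterations. In [1], the factor $1/\sqrt K$ rests on the approximation that randomly redrawn blocks have equal gradient norms. Here the partition is fixed and the gradient is arbitrary.

### 1.2 Related Work

**Preference-based RL.** The partitioned framework is due to [1], which builds on the sign-based method of [2]. Both bound gradient norms. We know of no earlier minimax bound on policy improvement in this framework.

**Optimization by comparisons.** Unrestricted comparison oracles are studied in [3–6]. In particular, $T$ comparisons give gradient norm $O(\sqrt{LHd/T})$ [4]. The parallel method of Matsui, Kumagai and Kanamori [7] combines coordinate searches through a final line search, which compares points differing in many coordinates. Partitioned agents cannot make that comparison. Sign descent is known to favor dense gradients [8], and our ascent bound quantifies this effect along a whole trajectory.

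**Merging local proposals.** Ilin and Richtárik [9] merge block proposals using an interaction graph and loss values. Liu and Xiong [10] show that per-agent statistics can fail to distinguish complementary updates from conflicting ones. Our veto rule needs only smoothness and one-block preferences.

**Techniques.** Averaging signed perturbations is a standard one-bit estimator [11]. Hiding a random subset behind uninformative answers is a method from submodular lower bounds [12, 13], and smooth multiplicative gates appear in [14]. The radii in Section 4.5 borrow the frequency-envelope device from harmonic analysis.

## 2 Preliminaries

### 2.1 Preference-based Reinforcement Learning

Let $V(\theta)\in[0,H]$ be the expected return of the policy with parameter $\theta\in\mathbb R^d$. A panel receives a pair $(\theta,\theta')$ and returns $o\in\{-1,+1\}$. Its answer depends only on the pair and on independent noise. The panel is **$\delta$-accurate** if
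$$o\,\big(V(\theta')-V(\theta)\big)\ge-\delta$$
always holds. It is **ideal** if it is $0$-accurate and breaks ties with a fair coin.

The tolerance $\delta$ corresponds to the distinguishability $\epsilon_D^*$ of [1, 2]. In their notation, when the value gap exceeds $\delta\ge\epsilon_D^*$, a majority over $N$ batch pairs errs with probability at most $\exp(-N\varsigma_P(\delta/2)^2/2)$. Ideal panels arise from deterministic returns and a step link function.

### 2.2 Notations

The blocks $\mathcal I_1,\dots,\mathcal I_K$ are fixed and have size $b=d/K$. The vector $\nabla_kV$ is the gradient with all entries outside $\mathcal I_k$ set to zero. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $e_k$ for the unit vectors of $\mathbb R^K$ and $u_+=\max\{u,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.3 Partitioned Protocols

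In each **iteration**, the server names a **base point** $\theta$. Each agent $k$ may choose a vector $u$ supported on $\mathcal I_k$, submit $(\theta,\theta+u)$ to its panel, and announce the answer. All choices may be randomized and may depend on the entire history. After finitely many iterations, the protocol outputs any $\hat\theta\in\mathbb R^d$.

A protocol uses **$B$ broadcasts** if it never names more than $B$ distinct base points. It may spend arbitrarily many iterations at each. Algorithm 1 of [1] is a partitioned protocol.

## 3 Algorithm

Given a scale $\epsilon>0$ and a sufficiently small absolute constant $c_0$, set
$$
\zeta=\frac{c_0\epsilon}{K\sqrt d},\qquad \mu=\frac{\zeta}{L},\qquad S=\frac{\epsilon}{L\sqrt K}.
$$
The absolute constant $C_1\ge2$ is fixed in Appendix A. Put $c_1=1/(16C_1)$ and $c_2=c_1/\sqrt2$.

**Directions$(\theta,q)$.** Each agent $k$ draws independent Rademacher vectors $v_{k,1},\dots,v_{k,q}$ on its block. It obtains the answer $o_{k,i}$ for the pair $(\theta,\theta+\mu v_{k,i}/\sqrt b)$ and sets
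$$
z_k=\sum_{i=1}^q o_{k,i}v_{k,i},\qquad w_k=\frac{z_k}{\max\{\|z_k\|,\;C_1\sqrt{q(q+b)}\}}.
$$

The other two subroutines identify $x\in\mathbb R^K$ with the parameter $\theta+\sum_kx_kw_k$. Write
$$F(x)=V\Big(\theta+\sum_kx_kw_k\Big).$$

**Ascent$(n)$.** Let $\eta=S/n$ and $x^0=0$. For $s=0,\dots,n-1$:

1. Each agent $k$ obtains the answer $o^s_k$ for $(x^s,x^s+\mu e_k)$.
2. The server sets $x^{s+1}=x^s+\eta o^s$.

Return $x^n$.

**Veto$(\nu)$.** Let $x=0$. For $i=1,\dots,K$:

1. Agent $i$ submits $(y,y+\nu e_i)$ for $y=x$ and for every $y=x+\nu e_k$ with $k>i$.
2. If all these answers are $+1$, the server replaces $x$ by $x+\nu e_i$.

Return $x$.

**Par-Veto$(\epsilon,h)$.** Run Directions$(\theta_0,q)$ with $q=\max\{b,\lceil128\ln(6K)\rceil\}$. Then toss a fair coin. On heads, output the result of Ascent$(n)$ with $n=\lceil K/c_0\rceil$. On tails, output the result of Veto$(\nu)$ with $\nu=c_2h/(3L)$.

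Par-Veto takes $O(d/K+K^2)$ iterations and $O(K^2)$ broadcasts.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Assumption 1.** The function $V:\mathbb R^d\to[0,H]$ has an $L$-Lipschitz gradient.

The vectors $w_k$ are orthogonal and have norm at most one, so $F$ is also $L$-smooth.

**Definition 1 (Profile).** The profile of $V$ is the vector $a=(a_1,\dots,a_K)$ of the norms $\|\nabla_kV(\theta_0)\|$ in nonincreasing order. Let
$$\Psi(a)=\sum_{k=1}^K\sqrt{k/K}\;a_k^2 .$$

Thus $\|a\|=\|\nabla V(\theta_0)\|$ and $\|a\|^2/\sqrt K\le\Psi(a)\le\|a\|^2$. The block-sum norm of [1] is $\|a\|_1$.

**Definition 2 (Guaranteed improvement).** For a class $\mathcal V$ of functions satisfying Assumption 1, let
$$\Gamma_B(\mathcal V)=\sup_{\text{protocols}}\;\inf_{V\in\mathcal V}\;\mathbb E\big[V(\hat\theta)-V(\theta_0)\big].$$
The supremum is over partitioned protocols with $B$ broadcasts and ideal panels.

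### 4.2 Guaranteed Improvement

**Theorem 1.** Let $0<h\le\epsilon\le\|a\|$ and $\bar a=\epsilon a/\|a\|$. Suppose the panels are $\delta$-accurate with $\delta\le\zeta^2/(2L)$. Then Par-Veto$(\epsilon,h)$ satisfies
$$
\mathbb E\big[V(\hat\theta)-V(\theta_0)\big]\ge\frac cL\Big(h^2\,\mathbf 1\{a_1\ge h\}+\Psi(\bar a)\Big).
$$

**Theorem 2.** Let $a$ be a profile with $0<\|a\|^2\le cLH$, and let the panels be ideal.

1. Let $1\le j\le K$. For every partitioned protocol with $B\le(eK/j)^j$ broadcasts, there is a $V$ with profile $a$ such that
$$\mathbb E\big[V(\hat\theta)-V(\theta_0)\big]\le\frac CL\big(j\,a_1^2+\Psi(a)\big).$$
2. There is a $V$ with profile $a$ on which every iterate of Par-S²ZPO improves on $\theta_0$ by at most $C\Psi(a)/L$. This holds for all learning rates and positive perturbation distances.

In both cases, $V$ satisfies Assumption 1 and $\sup V-\inf V\le C\|a\|^2/L$.

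The condition on $\|a\|$ only concerns a constant, since Assumption 1 implies $\|a\|^2\le2LH$.

**Corollary 1.** Let $\mathcal V_a$ be the class with profile $a$, and let $\mathcal V_\epsilon$ be the class with $\|\nabla V(\theta_0)\|\ge\epsilon$. Assume $\|a\|^2,\epsilon^2\in(0,cLH]$. If $p\ge1$ and $CK^2\le B\le K^p$, then
$$
\Gamma_B(\mathcal V_a)=\Theta\Big(\frac{a_1^2+\Psi(a)}{L}\Big),\qquad
\Gamma_B(\mathcal V_\epsilon)=\Theta\Big(\frac{\epsilon^2}{LK^{1/3}}\Big),
$$
with constants depending only on $p$. Moreover, for $1\le j\le K$ and $B\le(eK/j)^j$,
$$\Gamma_B(\mathcal V_\epsilon)\le C(j/K)^{1/3}\epsilon^2/L.\tag{1}$$

*Proof.* For the guarantee on $\mathcal V_a$, apply Theorem 1 with $\epsilon=\|a\|$ and $h=a_1$.

For $\mathcal V_\epsilon$, take $h=\epsilon K^{-1/6}$. If $a_1\ge h$, the first term suffices. Otherwise the ranks $k\le K^{1/3}/2$ carry at most half of $\|\bar a\|^2$, so $\Psi(\bar a)\ge\epsilon^2K^{-1/3}/\sqrt8$.

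For (1), apply Theorem 2 to the profile with $m=\lceil j^{2/3}K^{1/3}\rceil$ entries equal to $\epsilon/\sqrt m$ and the rest zero. It has $a_1^2=\epsilon^2/m$ and $\Psi(a)\le\epsilon^2\sqrt{m/K}$.

If $K\ge4p^2$, then $j=2p$ gives $(eK/j)^j\ge K^p$, and both remaining upper bounds follow. If $K<4p^2$, they follow from $\sup V-\inf V\le C\|a\|^2/L$. ∎

The corollary has three consequences.

- **Intermediate sparsity is hardest.** If the gradient is spread evenly over $m$ unknown blocks, the attainable fraction of a gradient step is $\Theta(1/m+\sqrt{m/K})$. This is constant at $m=1$ and at $m=K$, and smallest near $m=K^{1/3}$.
- **Longer training helps very slowly.** By (1), a constant fraction requires $e^{\Omega(K)}$ broadcasts. An unpartitioned learner needs only $O(d)$ comparisons, by Theorem 1 with $K=1$.
- **The loss also applies to the optimality gap.** On the hard instances, one gradient step closes a constant fraction of $\sup V-V(\theta_0)$. A polynomial protocol closes an $O(K^{-1/3})$ fraction.

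### 4.3 Rate of Convergence

**Theorem 3.** Suppose $d\ge CK^3\ln(eK)$ and $T\ge4d/K^2$. Set
$$q=\lceil b/K\rceil,\qquad J=\lfloor T/(q+K)\rfloor,\qquad \epsilon=\sqrt{LHK/J},$$
and let the panels be $\delta$-accurate with $\delta\le\zeta^2/(2L)$. For $r=0,\dots,J-1$, obtain $\theta_{r+1}$ by running Directions$(\theta_r,q)$ and then Ascent$(K)$. This takes at most $T$ iterations, and
$$
\frac1J\sum_{r=0}^{J-1}\mathbb E\|\nabla V(\theta_r)\|\le C\sqrt{\frac{LHd}{KT}}.
$$

This is the centralized rate of [4] with $KT$ comparisons. Partitioned agents can therefore reach a nearly stationary policy at full speed, although Theorem 2 limits how good that policy is guaranteed to be.

### 4.4 Proof of Theorem 1

We use one lemma for each subroutine. The first two are proved in Appendix A.

**Lemma 1.** Let $\kappa=\sqrt{q/(q+b)}$. Directions$(\theta,q)$ has the following properties.

1. With probability at least $1-3Ke^{-q/128}$, every $k$ satisfies
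$$\partial_kF(0)\ge c_1\kappa\|\nabla_kV(\theta)\|-\sqrt b\,\zeta.$$
2. If $y$ is independent of agent $k$'s perturbations, then $|\langle w_k,y\rangle|\le\kappa\|y\|$ with probability at least $1-e^{-q}$.

**Lemma 2.** Ascent$(n)$ always satisfies
$$
F(x^n)-F(0)\ge\eta\sum_{s=0}^{n-1}\|\nabla F(x^s)\|_1-\frac{2c_0\epsilon^2}{LK}-\frac{\epsilon^2}{2Ln}.
$$

**Lemma 3.** The output $\hat x$ of Veto$(\nu)$ always satisfies
$$
F(\hat x)\ge\max\Big\{F(0),\;\max_kF(\nu e_k)-L\nu^2\Big\}-K\delta .
$$

*Proof.* An accepted move by agent $i$ lowers $F(x)$ by at most $\delta$, which gives the first bound. It also lowers $F(x+\nu e_k)$ by at most $\delta$ for each $k>i$. Hence the state $x$ at the start of agent $k$'s turn satisfies
$$F(x+\nu e_k)\ge F(\nu e_k)-(k-1)\delta.$$

If agent $k$'s move is accepted, the new state is $x+\nu e_k$. If it is rejected, some $y$ with $\|y-x\|\le\nu$ has $F(y+\nu e_k)-F(y)\le\delta$. Integrating $\partial_kF$ along the two parallel segments gives
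$$F(x+\nu e_k)-F(x)\le\delta+L\nu^2.$$
In either case the value after this turn is at least $F(\nu e_k)-k\delta-L\nu^2$. Later turns lose at most $(K-k)\delta$. ∎

Now label the blocks in the order of the profile. The choice of $q$ gives $\kappa\ge1/\sqrt2$. By Lemma 1, the event
$$\mathcal E=\{\partial_kF(0)\ge c_2a_k-\sqrt b\,\zeta\ \text{ for all }k\}$$
has probability at least $1/2$. We will use the identity
$$KS\sqrt b\,\zeta=\frac{c_0\epsilon^2}{LK}.\tag{2}$$

**The ascent branch.** Let $\alpha=c_2\bar a$ and
$$G(\rho)=\max_{1\le m\le K}\big(m\alpha_m-\sqrt m\,\rho\big)_+.$$
Smoothness gives $\|\nabla F(x^s)-\nabla F(0)\|\le L\sqrt K\eta s=\epsilon s/n$. On $\mathcal E$, Cauchy–Schwarz on the first $m$ coordinates therefore yields
$$\|\nabla F(x^s)\|_1\ge G(\epsilon s/n)-K\sqrt b\,\zeta.$$

Suppose $m^*$ is the largest $m$ with $\sqrt m\,\alpha_m\ge2\rho$. Then $G(\rho)\ge\sqrt{m^*}\rho$. Since $\sum_{m\le m^*}1/(2\sqrt m)\le\sqrt{m^*}$,
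$$
G(\rho)\ge\rho\sum_{m=1}^K\frac{\mathbf 1\{\sqrt m\,\alpha_m\ge2\rho\}}{2\sqrt m}.
$$
This also holds when no such $m^*$ exists. The function $G$ is nonincreasing, and $\sqrt m\,\alpha_m\le\|\alpha\|\le\epsilon$. Thus
$$
\eta\sum_{s=0}^{n-1}G(\epsilon s/n)\ge\frac1{L\sqrt K}\int_0^\epsilon G(\rho)\,d\rho\ge\frac{1}{16L\sqrt K}\sum_m\sqrt m\,\alpha_m^2=\frac{c_2^2\Psi(\bar a)}{16L}.
$$
By Lemma 2, (2) and $n\ge K/c_0$, this branch gains at least
$$\mathbf 1_{\mathcal E}\,\frac{c_2^2\Psi(\bar a)}{16L}-\frac{4c_0\epsilon^2}{LK}.$$

**The veto branch.** If $\mathcal E$ holds and $a_1\ge h$, then
$$
F(\nu e_1)-L\nu^2-F(0)\ge\nu c_2h-\tfrac32L\nu^2-\nu\sqrt b\,\zeta=\frac{c_2^2h^2}{6L}-\nu\sqrt b\,\zeta .
$$
Both $\nu\sqrt b\,\zeta$ and $K\delta$ are at most $c_0\epsilon^2/(LK)$. By Lemma 3, this branch gains at least
$$\mathbf 1_{\mathcal E}\,\mathbf 1\{a_1\ge h\}\,\frac{c_2^2h^2}{6L}-\frac{2c_0\epsilon^2}{LK}.$$

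Average the two branches. Since $\Psi(\bar a)\ge\epsilon^2/\sqrt K$, the error terms are absorbed when $c_0$ is small enough. ∎

### 4.5 Proof of Theorem 2

Translate so that $\theta_0=0$, and let $g$ be a uniformly random rearrangement of $a$. We construct $U:\mathbb R^K\to\mathbb R$ with $\nabla U(0)=g$.

**Levels.** For $\ell\ge0$, define
$$
\lambda_\ell=2^{-\ell}a_1,\qquad M_\ell=\{k:\lambda_\ell/2<g_k\le\lambda_\ell\},\qquad n_\ell=|M_\ell|,
$$
$$
\rho_\ell=\max_{i\ge\ell}2^{(i-\ell)/4}\sqrt{n_i}\,\lambda_i,\qquad m_\ell=\rho_\ell^2/\lambda_\ell^2 .
$$
Of these objects, only the sets $M_\ell$ are random. The definitions give $n_\ell\le m_\ell\le K$ and $\rho_\ell\ge2^{1/4}\rho_{\ell+1}$. From now on, $\ell$ ranges over the nonempty levels, of which there are at most $K$.

**The hard function.** Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Each level has a reward $R_\ell$, a gate $\psi_\ell$, and a payment $\gamma_\ell$ for closing the gate:
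$$
R_\ell(x)=\sum_{k\in M_\ell}g_k\lambda_\ell\tanh(x_k/\lambda_\ell),\qquad
\psi_\ell(x)=\psi\Big(\rho_\ell^{-2}\sum_{k\notin M_\ell}(x_k)_+^2\Big),
$$
$$
\gamma_\ell=\lambda_\ell^2\min\Big\{n_\ell,\;9j+19\,m_\ell^{3/2}/\sqrt K\Big\}.
$$
Set
$$
U_\ell=\psi_\ell R_\ell+(1-\psi_\ell)\gamma_\ell,\qquad
U(x)=\sum_\ell U_\ell(x)+\frac{a_1^2}{K^2}\sum_{k=1}^K\tanh^3(x_k/a_1).
$$
The payment makes closing a gate look beneficial unless the reward behind it is already large. The last sum breaks ties.

**Lemma 4.** For every $j\ge0$, we have $U(0)=0$, $\nabla U(0)=g$ and $|U|\le5\|a\|^2$. The gradient of $U$ is $C_2$-Lipschitz for an absolute constant $C_2$. Moreover,
$$\sum_\ell\gamma_\ell\le12j\,a_1^2+C\Psi(a).$$

The proof is in Appendix B. Let $x_k(\theta)$ be $L/C_2$ times the first coordinate of block $k$, and define
$$V(\theta)=\frac H2+\frac{C_2}{L}\,U(x(\theta)).$$
By Lemma 4 and $\|a\|^2\le cLH$, this function satisfies Assumption 1 and has the required profile and range. It is the value function of an episodic problem in which policy $\theta$ first plays the action $\theta\in\mathbb R^d$ and the return is $V(\theta)$.

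**Exposed points.** Call $x$ *exposed at level $\ell$* if
$$
R_\ell(x)>\gamma_\ell\quad\text{and}\quad\sum_{k=1}^Ky_k^2\le3m_\ell,\qquad\text{where } y_k=\min\{(x_k)_+/\lambda_\ell,\,1\}.
$$
Call $x$ *unexposed* if it is exposed at no level.

**Lemma 5.** If $x$ is unexposed, then $U$ is strictly increasing along the entire line $x+\mathbb Re_k$ for every $k$. Also $U(x)\le\sum_\ell\gamma_\ell+a_1^2/K$.

*Proof.* The tie-breaking term is strictly increasing along the line, so it suffices to show that each $U_\ell=\gamma_\ell+(R_\ell-\gamma_\ell)\psi_\ell$ is nondecreasing. There are three cases.

- If $k\in M_\ell$, then $\psi_\ell$ is constant on the line and $R_\ell$ increases.
- If $k\notin M_\ell$ and $R_\ell(x)\le\gamma_\ell$, then $R_\ell-\gamma_\ell$ is a nonpositive constant on the line and $\psi_\ell$ is nonincreasing.
- Otherwise $\sum_iy_i^2>3m_\ell$. The coordinates outside $M_\ell\cup\{k\}$ contribute more than $3m_\ell-n_\ell-1\ge m_\ell$ to this sum. Hence $\psi_\ell=0$ on the whole line.

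At $x$ itself, each level has $R_\ell(x)\le\gamma_\ell$ or $\psi_\ell(x)=0$. Therefore $U_\ell(x)\le\gamma_\ell$. ∎

**Lemma 6.** Let $1\le j\le K$. A fixed point is exposed at a given level with probability at most $(eK/j)^{-3j}$.

The proof is in Appendix C.

**Part 1.** Fix the protocol's randomness and the tie-breaking coins. Run the protocol against a default panel, which prefers the policy whose first coordinate in the queried block is larger and uses the coins for ties. The resulting base points and output do not depend on $g$.

Let $A=(eK/j)^j$, so that $A\ge eK$. By Lemma 6, the probability that any of these points is exposed is at most
$$(B+1)KA^{-3}\le2KA^{-2}\le1/K.$$
If none is exposed, Lemma 5 and induction over the iterations show that the ideal panels for $V$ give the default answers. The protocol then returns the same unexposed output. Averaging over $g$ and all other randomness gives
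$$
\mathbb E\,U(x(\hat\theta))\le\sum_\ell\gamma_\ell+\frac{a_1^2}K+\frac{5\|a\|^2}K\le C\big(j\,a_1^2+\Psi(a)\big).
$$
Some fixed $g$ therefore satisfies the same bound.

**Part 2.** Use the construction with $j=0$. We claim that every point with equal coordinates is unexposed. At a given level, all $y_k$ equal some $y$. If $Ky^2\le3m_\ell$, then
$$R_\ell\le\lambda_\ell^2n_\ell y\le\lambda_\ell^2\min\{n_\ell,\sqrt3\,m_\ell^{3/2}/\sqrt K\}\le\gamma_\ell,$$
which proves the claim.

Par-S²ZPO adds $\alpha_to_kv_k$ to block $k$, where $\alpha_t$ is the learning rate, $v_k$ is the Rademacher perturbation and $o_k$ is the answer. At an unexposed point, $o_k$ equals the first entry of $v_k$. The first coordinate of every block thus increases by exactly $\alpha_t$.

By induction, $x(\theta_t)$ has equal coordinates for all $t$. Lemmas 4 and 5 give $U(x(\theta_t))\le C\Psi(a)+a_1^2/K\le C\Psi(a)$. ∎

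### 4.6 Proof of Theorem 3

Consider one phase, conditional on its starting point $\theta$. The choice of $q$ gives
$$1/(2K)\le\kappa^2\le2/K\qquad\text{and}\qquad q\ge CK\ln(eK).$$
With so few comparisons, each $w_k$ is mostly random, and we show that the blocks then interfere only weakly.

The iterates of Ascent$(K)$ lie in the deterministic grid $\Lambda=\eta\{-K,\dots,K\}^K$. For $x\in\Lambda$ and $k\le K$, let
$$y=\nabla_kV\Big(\theta+\sum_{i\ne k}x_iw_i\Big)-\nabla_kV(\theta).$$
This vector is independent of agent $k$'s perturbations, and $\|y\|\le L\sqrt K\|x\|_\infty$. Whenever Lemma 1(2) holds for it,
$$
|\partial_kF(x)-\partial_kF(0)|\le L|x_k|+|\langle w_k,y\rangle|\le3L\|x\|_\infty.\tag{3}
$$
Let $\mathcal E$ be the event that Lemma 1(1) holds and that (3) holds for all $k$ and all $x\in\Lambda$. Its complement has probability at most
$$3Ke^{-q/128}+K(2K+1)^Ke^{-q}\le1/2.$$

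Put $\alpha_k=c_1\kappa\|\nabla_kV(\theta)\|$. On $\mathcal E$,
$$|\partial_kF(x^s)|\ge(\alpha_k-3L\eta s)_+-\sqrt b\,\zeta.$$
For any $u_k\in[0,S]$,
$$
\eta\sum_{s=0}^{K-1}(\alpha_k-3L\eta s)_+\ge\int_0^S(\alpha_k-3Lu)_+\,du\ge\alpha_ku_k-\tfrac32Lu_k^2 .
$$
Choose $u_k=S\|\nabla_kV(\theta)\|/\|\nabla V(\theta)\|$, or $u_k=0$ if the gradient vanishes. The right sides sum to at least $c_1\kappa S\|\nabla V(\theta)\|-\frac32LS^2$.

Lemma 2 holds both on and off $\mathcal E$. Together with (2), it gives
$$
\mathbb E\big[V(\theta_{r+1})-V(\theta_r)\mid\theta_r\big]\ge\frac{c\,\epsilon\|\nabla V(\theta_r)\|-3\epsilon^2}{LK}.
$$
Summing over $r$ and using $0\le V\le H$,
$$
\frac1J\sum_{r<J}\mathbb E\|\nabla V(\theta_r)\|\le C\Big(\epsilon+\frac{LHK}{\epsilon J}\Big)=2C\epsilon .
$$
Finally, $q+K\le4d/K^2\le T$, so $J\ge TK^2/(8d)$. ∎

## 5 Conclusion

With polynomially many broadcasts, partitioned preferences guarantee a $\Theta(K^{-1/3})$ fraction of a gradient step. Ascent and vetoes together are optimal for every gradient profile. We have not shown that (1) is attained for superpolynomial budgets.

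Theorem 2 concerns a fixed partition and feedback that reveals only the order of two values. It does not cover redrawn partitions, server-side comparisons across blocks, or protocols that infer magnitudes from vote frequencies under a smooth link. Guaranteeing a larger improvement requires some such addition to the model, or more structure on the value function.

# Appendix

## A Proofs of Lemmas 1 and 2

Let $\|v\|\le1$, and let $o$ be the answer for $(\theta,\theta+\mu v)$. Accuracy and smoothness give $o\langle\nabla V(\theta),v\rangle\ge-\delta/\mu-L\mu/2\ge-\zeta$. Therefore
$$o\,\langle\nabla V(\theta),v\rangle\ge|\langle\nabla V(\theta),v\rangle|-2\zeta.\tag{4}$$

**Lemma 1(1).** A $b\times q$ matrix of independent Rademacher entries has norm at most $C(\sqrt b+\sqrt q+u)$ with probability at least $1-2e^{-u^2}$ [15, Theorem 4.4.5]. Take $u=\sqrt q$. For an absolute $C_1\ge2$, we obtain
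$$\|z_k\|\le C_1\sqrt{q(q+b)}$$
with probability at least $1-2e^{-q}$, whatever the answers are.

Let $X_i=\langle v_{k,i},\nabla_kV(\theta)\rangle$. Then $\mathbb EX_i^2=\|\nabla_kV(\theta)\|^2$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. By the Paley–Zygmund inequality, $|X_i|\ge\|\nabla_kV(\theta)\|/2$ with probability at least $3/16$. By Hoeffding's inequality, at least $q/8$ indices satisfy this, except with probability $e^{-q/128}$. In that case (4) gives
$$\langle z_k,\nabla V(\theta)\rangle\ge\frac q{16}\|\nabla_kV(\theta)\|-2q\sqrt b\,\zeta.$$
Divide by $C_1\sqrt{q(q+b)}$ and take a union bound over $k$.

**Lemma 1(2).** Condition on $y$. For each fixed $\sigma\in\{\pm1\}^q$, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_i\sigma_i\langle v_{k,i},y\rangle>2q\|y\|\Big)\le e^{-2q}.$$
A union bound over $\sigma$ shows that $|\langle z_k,y\rangle|\le2q\|y\|$, except with probability $2^qe^{-2q}\le e^{-q}$. The denominator defining $w_k$ is at least $2\sqrt{q(q+b)}$, which proves the claim. ∎

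**Lemma 2.** By (4) and the smoothness of $F$,
$$F(x^{s+1})-F(x^s)\ge\eta\|\nabla F(x^s)\|_1-2K\eta\zeta-LK\eta^2/2.$$
Sum over $s$, and use $n\eta=S$, $LKS^2=\epsilon^2/L$ and (2). ∎

## B Proof of Lemma 4

All gates equal $1$ near the origin, so $U(0)=0$ and $\nabla U(0)=g$. Both $|R_\ell|$ and $\gamma_\ell$ are at most $n_\ell\lambda_\ell^2$, and $\sum_\ell n_\ell\lambda_\ell^2\le4\|a\|^2$. This gives $|U|\le5\|a\|^2$.

**Smoothness.** The gradient of $U$ is locally Lipschitz, so it suffices to bound the Hessian off the coordinate hyperplanes. The tie-breaking term contributes $O(1)$. For each level,
$$
\nabla^2U_\ell=\psi_\ell\nabla^2R_\ell+\nabla\psi_\ell\nabla R_\ell^\top+\nabla R_\ell\nabla\psi_\ell^\top+(R_\ell-\gamma_\ell)\nabla^2\psi_\ell .
$$
The matrices $\psi_\ell\nabla^2R_\ell$ are diagonal, have disjoint supports, and have entries of absolute value at most $1$. Their sum has norm at most $1$.

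Let $Q_\ell=\sum_{k\notin M_\ell}(x_k)_+^2$. The other three terms vanish unless $\rho_\ell^2/2\le Q_\ell\le\rho_\ell^2$. Call such a level *active*. At an active level,
$$
\|\nabla\psi_\ell\|\le C/\rho_\ell,\qquad\|\nabla^2\psi_\ell\|\le C/\rho_\ell^2,\qquad\|\nabla R_\ell\|\le\rho_\ell,\qquad|R_\ell-\gamma_\ell|\le2\rho_\ell^2 .
$$
Each active level therefore contributes $O(1)$.

Let $Q=\sum_k(x_k)_+^2$. The sets $M_\ell$ are disjoint, so $Q/2\le Q_\ell\le Q$ for all but at most one level. With that one exception, an active level has $\rho_\ell^2\in[Q/2,2Q]$. Since $\rho_\ell^2\ge\sqrt2\,\rho_{\ell+1}^2$, at most five levels lie in this range. Hence at most six levels are active, and the Hessian is bounded by an absolute constant.

**Payments.** We have $\sum_\ell9j\lambda_\ell^2\le12j\,a_1^2$. Bounding the maximum in $\rho_\ell^3$ by a sum gives
$$
\sum_\ell\lambda_\ell^2m_\ell^{3/2}=\sum_\ell\frac{\rho_\ell^3}{\lambda_\ell}\le\sum_\ell\sum_{i\ge\ell}2^{-(i-\ell)/4}n_i^{3/2}\lambda_i^2\le C\sum_in_i^{3/2}\lambda_i^2 .
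$$
Level $i$ occupies $n_i$ distinct ranks of the profile. The square roots of these ranks sum to at least $\frac23n_i^{3/2}$, and each such rank has $a_k>\lambda_i/2$. Thus
$$\sum_in_i^{3/2}\lambda_i^2\le6\sum_k\sqrt k\,a_k^2=6\sqrt K\,\Psi(a),$$
which completes the proof. ∎

## C Proof of Lemma 6

Drop the subscript $\ell$. The numbers $y_k$ are not random. Exposure is impossible if $\sum_ky_k^2>3m$ or if $\gamma=n\lambda^2$, so assume neither holds. Put
$$s=\sqrt{m/K}\in(0,1],\qquad\beta=1+\ln(1/s),\qquad Y=\sum_{k\in M}y_k.$$
Since $R(x)\le\lambda^2Y$, exposure implies $Y>9j+19ms$.

The set $M$ is a uniformly random $n$-subset of $\{1,\dots,K\}$. Maclaurin's inequality states that the average product over $n$-subsets of nonnegative numbers is at most the $n$-th power of their mean. We also have $e^{\beta y}\le1+\beta y+e^\beta y^2$ on $[0,1]$, together with
$$\frac1K\sum_ky_k\le\sqrt3\,s,\qquad \frac1K\sum_ky_k^2\le3s^2.$$
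Using $n\le m$ and $e^\beta=e/s$,
$$
\mathbb Ee^{\beta Y}\le\Big(\frac1K\sum_ke^{\beta y_k}\Big)^n\le\exp\big(ms(\sqrt3\,\beta+3e)\big)\le e^{10\beta ms}.
$$
By Markov's inequality, exposure has probability at most $\exp(-9\beta(j+ms))$.

Finally, $ms=Ks^3$ and $\ln(eu)\le u$ for $u>0$, so
$$
j\ln\frac{eK}j=j\ln\frac{eKs^3}j+3j\ln\frac1s\le ms+3j\ln\frac1s\le3\beta(j+ms).
$$
The probability is therefore at most $(eK/j)^{-3j}$. ∎
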